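\documentclass{amsart}
\usepackage{amssymb}
\title{What Unbounded Utility Makes Universal AI Maximize}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\m}{\mathbf{m}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Vlo}{\underline{V}}
\newcommand{\Vup}{\overline{V}}

\begin{document}
\begin{titlepage}
\maketitle
\end{titlepage}

\section{Abstract}

An agent with a universal prior and an unbounded utility function assigns divergent expected utility to every policy (de Blanc, 2009). We determine how the size of the divergence depends on what the agent does. Take the prior of AIXI and a nonnegative unbounded utility function whose approximate value can be read from the perceptions. Cap utility at $N$, divide its expectation by a factor common to all policies, and let $N$ grow. We prove that the resulting value of an action sequence $y$ is $2^{\delta(y)+O(\log\delta(y))}$, where $\delta(y)$ is the number of bits by which knowledge of $y$ compresses Chaitin's $\Omega$. The logarithmic error is sharp. All these utility functions therefore induce the same goal, which is to tell the environment about the halting problem. Every extension of expected utility that obeys dominance and independence must share this goal.

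As a consequence, under every universal prior, an agent following a computable policy in a computable world that never pays out will strictly prefer to deviate at every sufficiently late time. We also show that conditioning on a huge payoff raises the prior by one Turing jump. Finally, if the prior contains only deterministic hypotheses, then the values of all computable policies lie within one constant factor.

\section{Agent Formalism}

We use the notation of de Blanc (2009) for interaction. In cycle $n$ the agent takes an action $y_n\in Y$ and then receives a perception $x_n\in X$. Here $X$ and $Y$ are nonempty decidable subsets of $\N$, and $|Y|\ge2$. We write $x_1^n$ for $(x_1,\dots,x_n)$ and $\epsilon$ for the empty string.

Following Hutter (2005), we allow an environment to be random and to stop responding. An \emph{environment} is a nonnegative function $\nu(x_1^n\mid y_1^n)$ such that
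\[
\nu(\epsilon\mid\epsilon)=1,\qquad \sum_{x_{n+1}\in X}\nu(x_1^{n+1}\mid y_1^{n+1})\le\nu(x_1^n\mid y_1^n).
\]
A \emph{policy} is any function $p:X^*\to Y$, computable or not. It takes the actions $y_n=p(x_1^{n-1})$. Substituting these into $\nu$ gives a number $\nu^p(x)$ for each string $x$. There is a unique probability measure on finite and infinite perception sequences under which $x$ is a prefix with probability $\nu^p(x)$.

The agent has a prior $\xi$, which is itself an environment, and a measurable utility function $U:X^*\cup X^\N\to[0,\infty)$. We write $P_p$ and $E_p$ for probability and expectation under $\xi^p$. In our setting $E_p[U]=\infty$ for all $p$, so we consider
\begin{equation}\label{value}
V_N(p)=\frac{E_p[\min(U,N)]}{N\,T(N)},\qquad N\ge1 .
\end{equation}
The function $T$, defined below, does not depend on $p$ and so does not affect comparisons. The \emph{lower and upper values} of $p$ are
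\[
\Vlo(p)=\liminf_{N\to\infty}V_N(p),\qquad \Vup(p)=\limsup_{N\to\infty}V_N(p).
\]
Corollary \ref{forced} will show that the ranking we obtain does not depend on the decision to use a cap.

\section{Assumptions about the Hypothesis Space}

A function is \emph{lower semicomputable} if an algorithm approximates it from below. A randomized algorithm that alternately reads actions and prints perceptions defines a lower semicomputable environment. Except in Theorem \ref{det}, we assume that $\xi$ is \emph{universal}: it is lower semicomputable, and for each lower semicomputable environment $\nu$ there is a $c_\nu>0$ with $\xi\ge c_\nu\nu$. This is the usual prior of AIXI.

Logarithms are binary. The letters $c$ and $C$ denote positive constants that may change from one occurrence to the next. They may depend on $\xi$, on $U$ and on the other choices fixed in this section and the next. They do not depend on $N$, on an oracle, or on a policy, unless we say so.

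Fix a prefix-free oracle machine that is universal by adjunction, and identify finite objects with natural numbers. Let $\m^A(k)$ be the probability that the machine outputs $k$ when its program is random and its oracle is $A$. Let $K^A(k)$ be the length of a shortest such program. An oracle may be a function, a sequence or a finite object, and we omit it when it is empty. We use these standard facts (Shen, Uspensky and Vereshchagin, 2017).
\begin{itemize}
\item If one algorithm with oracle $A$ approximates $a^A\ge0$ from below, and $\sum_k a^A(k)\le C$, then $a^A\le C'\m^A$, with $C'$ independent of $A$. We call this \emph{maximality}.
\item $-\log\m^A(k)=K^A(k)+O(1)$.
\item If $e^*=(e,K(e))$, then $\m(e,k)\le C\,\m(e)\,\m^{e^*}(k)$ and $\m(e)\le C\,\m(e^*)$.
\end{itemize}

Put
\[
T^A(N)=\sum_{k>N}\m^A(k),\qquad \Omega=\sum_k\m(k).
\]
The function in \eqref{value} is $T=T^\emptyset$. Since $\m^A(k)\ge c\,k^{-3/2}$ for $k\ge1$, we have $T^A(N)\ge c/\sqrt N$ for $N\ge1$. Chaitin's number $\Omega$ is Martin-L\"of random and is Turing equivalent to the halting problem. We write $\Omega_1^n$ for its first $n$ binary digits.

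Let $\m_t$ be computable nondecreasing rational approximations to $\m$, with $\m_1(0)>0$. Define
\[
\omega_0=0,\qquad \omega_t=(1-2^{-t})\sum_{k\le t}\m_t(k),\qquad \Delta_t=\omega_t-\omega_{t-1}\qquad(t\ge1).
\]
Then $\omega_t$ increases strictly to $\Omega$, and for integers $N\ge0$,
\begin{equation}\label{tail}
T(N)\le\Omega-\omega_N\le C\,T(N).
\end{equation}
The first inequality holds because $\omega_N\le\sum_{k\le N}\m(k)$. The second holds because $\Delta_t\le C\m(t)$, by maximality.

\begin{definition}
The \emph{halting information} in an oracle $A$ is
\[
\delta(A)=\log\Bigl(4+\sum_{n\ge0}2^n\,\m^A(\Omega_1^n)\Bigr)\in[2,\infty].
\]
\end{definition}

This is the expectation-bounded randomness deficiency of $\Omega$ relative to $A$. The $4$ only serves to make $\log\delta\ge1$. By a formula of G\'acs (1980),
\[
\delta(A)=\sup_n\bigl(n-K^A(\Omega_1^n)\bigr)+O(1).
\]
So $\delta(A)$ counts the bits that $A$ saves in describing a prefix of $\Omega$. It is finite exactly when $\Omega$ is Martin-L\"of random relative to $A$, in which case $A$ is called \emph{low for $\Omega$}. In particular $\delta(\emptyset)<\infty$.

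Theorems \ref{sharp} and \ref{det} also use two results of Barmpalias and Lewis-Pye (2017).
\begin{itemize}
\item[(B1)] If a computable nondecreasing sequence of rationals $\alpha_t$ has a finite limit $\alpha$, then $(\alpha-\alpha_t)/(\Omega-\omega_t)$ converges. If $\alpha=\Omega$, its limit is $1$.
\item[(B2)] If $D\subsetneq\N$ is computably enumerable, then the real number $\sum_{k\notin D}\m(k)$ is lower semicomputable.
\end{itemize}
The first is their Theorem 1.7, applied to $\alpha_t+\omega_t$ when $\alpha$ is not random. Andreev and Shen (2025) give a short proof. The second is contained in their Theorem 1.3.

\section{Assumptions about the Utility Function}

We require that large utility be recognizable in finite time, up to a bounded error.

\begin{definition}
$U$ \emph{settles} if there are an integer $b\ge0$ and a partial computable function $u:X^*\to\N$, with prefix-free domain $S$, such that:
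\begin{itemize}
\item $|U(x)-u(s)|\le b$ whenever $s\in S$ is a prefix of the sequence $x$;
\item $U(x)\le b$ whenever $x$ has no prefix in $S$.
\end{itemize}
A string is \emph{open} if $u$ is unbounded on its extensions in $S$.
\end{definition}

We assume that $U$ settles and is unbounded. Then $\epsilon$ is open. An open string has no prefix in $S$.

Every nonnegative utility function on $X^\N$ that is computable in de Blanc's sense settles. Such a function comes with computable lower and upper bounds $U_L$ and $U_U$ on prefixes, which converge to it along every sequence. Let $S$ consist of the shortest prefixes with $U_U-U_L\le1$, and let $u=\max(0,\lfloor U_L\rfloor)$ and $b=2$. Give a finite sequence utility $u(s)$ if it has a prefix $s\in S$, and utility $0$ otherwise.

Here are two examples with $X=\N$. In the \emph{fixed horizon} example, $U$ is the sum of the first $L$ perceptions. In the \emph{jackpot} example, the perceptions $0$ and $1$ are ordinary rewards, discounted by $2^{-n}$, and the first perception $k\ge2$, if there is one, adds $k$ to the utility. In the jackpot example every binary string is open.

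The next lemma is a version of de Blanc's Lemma 1.

\begin{lemma}\label{steer}
There is a partial computable function $H(x,k)$, defined for all open $x$ and all $k\in\N$, whose value is a string $s\in S$ extending $x$ with $u(s)>k+b$. Every sequence extending $H(x,k)$ has utility greater than $k$.
\end{lemma}

\begin{proof}
Enumerate the graph of $u$ until such an $s$ appears.
\end{proof}

An action can matter only if it is taken while large utility is still possible. So fix $L\in\{1,2,\dots,\infty\}$ and a computable perception sequence $z$ such that $z_1^n$ is open for all $n<L$. The choice $L=1$ is always available. In the first example we may take $L$ to be the horizon, and in the second we may take $L=\infty$. Also fix a computable policy $p_0$.

A \emph{plan} is a sequence $y\in Y^L$. We identify it with the policy that takes these $L$ actions whatever it perceives and, if $L$ is finite, then follows $p_0$. As an oracle, a finite plan is padded with zeros. The \emph{trace} of a policy $p$ is the plan $y$ given by $y_n=p(z_1^{n-1})$. A plan is its own trace. Plans are of interest when there are infinitely many of them, that is, when $Y$ is infinite or $L=\infty$.

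\section{Results}

The first step removes both $U$ and $\xi$ from the problem.

\begin{lemma}\label{sandwich}
For every policy $p$ with trace $y$, and every real $N\ge1$,
\[
c\,T^{y}(N)\le P_p(U>N)\le\frac{E_p[\min(U,N)]}{N}\le C\,T^p(N).
\]
If $p$ is a plan, $T^p$ may be replaced by $T^y$.
\end{lemma}

\begin{proof}
Consider the environment $\nu$ that runs the reference machine on a random program, using the agent's first $L$ actions as the oracle. Suppose that $\nu$ has printed $z_1^n$ and read $y_1^{n+1}$, where $n<L$. If the machine asks for $y_i$ with $n+1<i\le L$, then $\nu$ prints further symbols of $z$ until it has read $y_i$. If the machine halts with output $k$, then $\nu$ prints the rest of $H(z_1^n,k)$, one symbol per cycle.

Against $p$, the machine is run with oracle $y$. So $\nu$ prints some $s\in S$ with $u(s)>N+b$ with probability at least $T^y(N)$. Summing $\xi^p(s)\ge c_\nu\nu^p(s)$ over these $s$ gives the first inequality. The second is immediate.

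For the third, write $u$ for the value $u(s)$ at the prefix $s\in S$ of the perception sequence, if there is one. Then
\begin{equation}\label{split}
E_p[\min(U,N)]\le b+\sqrt N+N\,P_p(u^2>N).
\end{equation}
The function $k\mapsto\sum\{\xi^p(s):s\in S,\ u(s)^2=k\}$ is lower semicomputable from $p$ by a fixed algorithm. Its sum is at most $1$, because $S$ is prefix-free. Maximality gives $P_p(u^2>N)\le C\,T^p(N)$. Also $b+\sqrt N\le CN\,T^p(N)$.

If $p$ is the plan $y$, a fixed algorithm computes $p$ from $y$, so $\m^p\le C\m^y$.
\end{proof}

It remains to compare $T^A$ with $T$. In the next three lemmas $N$ is an integer, which loses nothing since $T^A(N)=T^A(\lfloor N\rfloor)$. For a binary string $\sigma$, let $I_\sigma$ be the closed dyadic interval of length $2^{-|\sigma|}$ that it names.

\begin{lemma}\label{lower}
For every oracle $A$, $\ \liminf_N T^A(N)/T(N)\ge c\,2^{\delta(A)}$.
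\end{lemma}

\begin{proof}
For $t\ge1$ let
\[
a(t)=\Delta_t\sum_{\sigma:\ [\omega_{t-1},\omega_t]\subseteq I_\sigma}2^{|\sigma|}\m^A(\sigma).
\]
For a fixed $\sigma$, the lengths $\Delta_t$ of the intervals contained in $I_\sigma$ add up to at most $2^{-|\sigma|}$. Hence $\sum_ta(t)\le1$, and maximality gives $a\le C\m^A$.

Fix $r$. Since $\Omega$ is irrational, $[\omega_{t-1},\omega_t]$ lies in the interval named by $\Omega_1^r$ for all large $t$. So for all large $N$,
\[
T^A(N)\ge c\sum_{t>N}a(t)\ge c\,(\Omega-\omega_N)\sum_{n\le r}2^n\m^A(\Omega_1^n).
\]
Apply \eqref{tail} and let $r\to\infty$. The term with $n=0$ is at least a positive constant, which absorbs the $4$ in the definition of $\delta$.
\end{proof}

Conversely, a heavy tail locates $\Omega$ inside a small enumerable set. The following is a form of the covering argument of Ku\v cera and Slaman (2001); compare Bienvenu and Shen (2012, Theorem 11).

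\begin{lemma}\label{cover}
Let $a:\N\to[0,\infty)$ be lower semicomputable from $A$, with sum $\alpha<\infty$, and let $j\in\mathbb Z$. Given $A$, $j$ and an algorithm for $a$, one can enumerate a prefix-free set $Q$ of binary strings such that:
\begin{itemize}
\item $\sum_{\sigma\in Q}2^{-|\sigma|}\le2^{1-j}\alpha$;
\item if $\sum_{k>N}a(k)>2^j(\Omega-\omega_N)$ for some $N$, then $Q$ contains a prefix of $\Omega$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $a_t$ be nonnegative nondecreasing rational approximations to $a$, and put $\alpha_t=\sum_{k\le t}a_t(k)$. Then $\alpha_t\uparrow\alpha$ and $\alpha-\alpha_N\ge\sum_{k>N}a(k)$. For $s<t$ consider the open interval
\[
J(s,t)=\bigl(\omega_s,\ \omega_s+2^{-j}(\alpha_t-\alpha_s)\bigr).
\]
Accept it if it contains $\omega_t$, and let $O$ be the union of the accepted intervals.

If $N$ satisfies the hypothesis in the second item, then $J(N,t)$ contains $\Omega$ for all large $t$. It then contains $\omega_t$ as well, so $\Omega\in O$.

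Any finite family of accepted intervals has a subfamily with the same union that covers no point three times. If $J(s,t)$ is accepted and $s<l\le t$, then $\omega_l\in J(s,t)$. So each increment $\alpha_l-\alpha_{l-1}$ contributes to the lengths of at most two members of the subfamily. Their total length is therefore at most $2^{1-j}\alpha$, and the same bound holds for the measure of $O$.

Finally, enumerate a prefix-free set $Q$ whose intervals $I_\sigma$ lie in $O$ and cover all irrational points of $O\cap[0,1]$.
\end{proof}

\begin{lemma}\label{upper}
For every oracle $A$ with $\delta=\delta(A)<\infty$, and every $N$,
\[
T^A(N)\le C\,2^{\delta}\,\delta\log^2\delta\cdot T(N).
\]
\end{lemma}

\begin{proof}
Let $Q_j$ be given by Lemma \ref{cover} for $a=\m^A$. The function
\[
\sigma\mapsto\sum_{j\ge2:\ \sigma\in Q_j}\frac{2^{j-|\sigma|}}{j\log^2j}
\]
is lower semicomputable from $A$, and its sum is at most $\sum_{j\ge2}2/(j\log^2j)<\infty$. So it is at most $C\m^A(\sigma)$.

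Suppose that $j\ge2$ and $T^A(N)>2^j(\Omega-\omega_N)$. Some $\Omega_1^n$ belongs to $Q_j$, and therefore
\[
\frac{2^j}{j\log^2j}\le C\,2^n\m^A(\Omega_1^n)\le C\,2^\delta .
\]
This forces $j\le2\delta+O(1)$, and then $2^j\le C\,2^\delta\delta\log^2\delta$. Now use \eqref{tail}.
\end{proof}

We can now state the main result.

\begin{theorem}\label{main}
For every universal prior and every unbounded nonnegative utility function that settles, there are constants $c,C>0$ such that every plan $y$ satisfies
\[
c\,2^{\delta(y)}\ \le\ \Vlo(y)\ \le\ \Vup(y)\ \le\ C\,2^{\delta(y)}\,\delta(y)\log^2\delta(y).
\]
In particular, both values are finite if $y$ is low for $\Omega$, and both are infinite otherwise. For an arbitrary policy $p$, the lower bound holds with $y$ the trace of $p$, and the upper bound holds with $\delta(p)$ in place of $\delta(y)$. The same bounds hold for the lower and upper limits of $P_p(U>N)/T(N)$.
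\end{theorem}

\begin{proof}
Divide the inequalities of Lemma \ref{sandwich} by $T(N)$, and apply Lemmas \ref{lower} and \ref{upper}.
\end{proof}

For example, a computable plan that spells out the first $n$ bits of $\Omega$ has finite value, at least $c\,2^n$. So when there are infinitely many plans, no computable policy is best. A plan that spells out all of $\Omega$ has infinite value.

One might hope to escape this ranking by comparing divergent expectations in another way. Call a reflexive transitive relation $\succeq$ on probability distributions on $[0,\infty)$ \emph{admissible} if it has three properties.
\begin{itemize}
\item Of two distributions with bounded support, one with a larger mean is strictly preferred.
\item If $F$ stochastically dominates $G$, then $F\succeq G$.
\item For all $F,G,J$, we have $F\succeq G$ if and only if $\frac12F+\frac12J\succeq\frac12G+\frac12J$.
\end{itemize}
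Admissible relations exist. For instance, put $F\succeq G$ when $F$ has at least as large a capped mean as $G$ for all large caps. We compare policies through the distributions of $U$ that they induce. The mixing argument below is of a kind familiar from the theory of unbounded gambles (Colyvan, 2008; Goodsell, 2024).

\begin{corollary}\label{forced}
There is a constant $C$ such that every admissible relation strictly prefers the plan $y$ to the plan $y'$ whenever $\delta(y')<\infty$ and
\[
\delta(y)\ge\delta(y')+2\log\delta(y')+C.
\]
\end{corollary}

\begin{proof}
Let $F$ and $G$ be the distributions of $U$ under $y$ and $y'$. If $C$ is large enough, Theorem \ref{main} gives
\begin{equation}\label{outweigh}
N\,F(U>N)>E_G[\min(U,N)]\quad\text{for all large real }N.
\end{equation}
We show that \eqref{outweigh} alone implies $F\succ G$.

Fix a large $N$, and let $F_N$ and $G_N$ be the distributions of $\min(U,N)$. By \eqref{outweigh}, $F_N$ has a larger mean than $G_N$, so $F_N\succ G_N$. Also by \eqref{outweigh}, $F(U>s)\ge G(U>s)$ for all $s\ge N$. The mixtures $\frac12F+\frac12G_N$ and $\frac12F_N+\frac12G$ have equal tail probabilities at each $s<N$. At each $s\ge N$ the first has at least as large a tail probability. Thus
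\[
\tfrac12F+\tfrac12G_N\ \succeq\ \tfrac12F_N+\tfrac12G\ \succ\ \tfrac12G_N+\tfrac12G .
\]
Cancelling $G_N$ gives $F\succ G$.
\end{proof}

Nor does experience remove the effect. Suppose that the agent follows a computable policy in a computable world, and that its perceptions always remain open. In the jackpot example this means only that no jackpot is ever paid.

\begin{corollary}\label{mug}
Let $p$ be a computable policy, and let $x$ be a computable sequence all of whose prefixes are open. Let $p_n$ be any policy that agrees with $p$ at $x_1^i$ for $i<n$ and differs from $p$ at $x_1^n$. For all sufficiently large $n$, every admissible relation strictly prefers $p_n$ to $p$, conditional on $x_1^n$. Moreover,
\[
R_n=\liminf_{N\to\infty}\frac{E_{p_n}[\min(U,N)\mid x_1^n]}{E_p[\min(U,N)\mid x_1^n]}
\]
tends to infinity, and $R_n\ge cn$ for infinitely many $n$. The threshold for $n$ and the constant $c$ depend on $p$ and $x$, but not on the choice of the policies $p_n$.
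\end{corollary}

\begin{proof}
Consider the environment that prints $x$ as long as the agent takes the actions that $p$ takes along $x$. If the first disagreement comes in cycle $n+1$, it draws $k$ from $\m^n$, the a priori probability with the number $n$ as oracle. It then prints the rest of $H(x_1^n,k)$. This is a single lower semicomputable environment, so
\[
P_{p_n}(x_1^n\text{ is a prefix and }U>N)\ge c\,T^n(N),
\]
with $c$ independent of $n$. Since $p$ is computable, Lemma \ref{sandwich} gives $E_p[\min(U,N)]\le CN\,T(N)$, with $C$ depending on $p$. Both policies give $x_1^n$ the same positive probability. By Lemma \ref{lower},
\[
R_n\ge\liminf_{N\to\infty}\frac{N\,P_{p_n}(U>N\mid x_1^n)}{E_p[\min(U,N)\mid x_1^n]}\ge c\,2^{\delta(n)}.
\]

Fix $l\ge1$. For all large $n$, the first $l$ bits of $\omega_n$ are $\Omega_1^l$. Then $\m^n(\Omega_1^l)\ge c/l^2$, so $2^{\delta(n)}\ge c\,2^l/l^2$. Hence $\delta(n)\to\infty$, and the conditional distributions satisfy \eqref{outweigh} for all large $n$.

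Finally, if the binary expansion of $n$ is $1\Omega_1^l$, then $\m^n(\Omega_1^l)\ge c$. So $2^{\delta(n)}\ge c\,2^l\ge cn/2$.
\end{proof}

The next theorem shows that the factor $\delta(y)$ in Theorem \ref{main} is really present. Its proof borrows a halving construction from Levin (2013).

\begin{theorem}\label{sharp}
If there are infinitely many plans, then there are computable plans $y$, with $\delta(y)$ arbitrarily large, such that
\[
\Vlo(y)\ge c\,2^{\delta(y)}\,\frac{\delta(y)}{\log^2\delta(y)}.
\]
\end{theorem}

\begin{proof}
A finite object $f$ can be encoded as a plan $y$ so that each is uniformly computable from the other. We use the first action if $Y$ is infinite, and a self-delimiting code if $L=\infty$. Then $\m^y$ and $\m^f$ agree up to a constant factor. By Lemma \ref{sandwich}, it suffices to find finite objects $f$ for which $\liminf_NT^f(N)/T(N)$ has the stated lower bound in terms of $\delta(f)$.

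Fix $j\ge1$ and put $l=2^{j+1}$. Run the following procedure with oracle $\Omega$. Start with $\rho=\epsilon$, and approximate $\m^\Omega$ from below on $\{0,1\}^l$. Whenever the current mass of the extensions of $\rho$ exceeds $2^{-j}$, append to $\rho$ the bit whose extensions have the smaller current mass, breaking ties arbitrarily.

Each such step discards a set of mass greater than $2^{-j-1}$, and the discarded sets are disjoint. So there are fewer than $l$ steps, and this would be true with any oracle. Let $B_j$ be the set of strings of length $l$ that extend the final $\rho$. Then
\[
\sum_{e\in B_j}\m^\Omega(e)\le2^{-j}.
\]

To define $e_j(t)$, run the procedure for $t$ units of time with the binary expansion of $\omega_t$ in place of $\Omega$, and pad the resulting $\rho$ with zeros to length $l$. The true run makes its last change after reading finitely many oracle bits. So $e_j(t)\in B_j$ for all large $t$. By (B1), the limits
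\[
d(e)=\lim_{N\to\infty}\frac{1}{\Omega-\omega_N}\sum_{t>N:\ e_j(t)=e}\Delta_t
\]
exist, and $\sum_{e\in B_j}d(e)=1$.

The function that gives the pair $(e_j(t),t)$ weight $\Delta_t/j^2$, for all $j$ and $t$, is lower semicomputable and summable. So $e_j(t)=e$ implies
\[
\Delta_t/j^2\le C\,\m(e,t)\le C\,\m(e)\,\m^{e^*}(t).
\]
With \eqref{tail}, this gives
\begin{equation}\label{dlower}
\liminf_{N\to\infty}\frac{T^{e^*}(N)}{T(N)}\ge\frac{c\,d(e)}{j^2\,\m(e)}.
\end{equation}

Next we bound $\delta(e^*)$. By maximality, $\sum_f\m(f)\m^f(\sigma)\le C\m(\sigma)$, where $f$ ranges over finite objects. Since $\delta(\emptyset)<\infty$, it follows that $\sum_f\m(f)2^{\delta(f)}<\infty$. Thus
\[
e\mapsto\sum_i\m(e,i)\,2^{\delta((e,i))}
\]
is summable and lower semicomputable from $\Omega$, so it is at most $C\m^\Omega(e)$. Keeping only the term $i=K(e)$, we get
\begin{equation}\label{dupper}
\m(e)\,2^{\delta(e^*)}\le C\,\m^\Omega(e).
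\end{equation}

The sum of the left side of \eqref{dupper} over $B_j$ is at most $C2^{-j}$, whereas the sum of $d(e)$ is $1$. So some $e\in B_j$ has $d(e)\ge c\,2^j\m(e)2^{\delta(e^*)}$. For $f=e^*$, inequality \eqref{dlower} becomes
\[
\liminf_{N\to\infty}\frac{T^f(N)}{T(N)}\ge c\,\frac{2^j}{j^2}\,2^{\delta(f)}.
\]
Since $\m(e)\ge c\,2^{-2l}$, inequality \eqref{dupper} also gives $\delta(f)\le C2^j$. Therefore $2^j/j^2\ge c\,\delta(f)/\log^2\delta(f)$. Finally, Lemma \ref{upper} shows that $\delta(f)\to\infty$ as $j\to\infty$.
\end{proof}

So far we have asked which actions the agent values. Its choices are driven by outcomes of enormous utility, so we should also ask what those outcomes look like. The prior gives a string $x$ probability $2^{-K(x)}$, up to a factor polynomial in $|x|$. Conditioning on a large payoff replaces $K$ by complexity relative to the halting problem.

\begin{theorem}\label{jump}
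Let $p$ be computable. There are constants $c,C>0$, depending on $p$, such that for every open string $x$ and all sufficiently large $N$,
\[
c\,2^{-K^\Omega(x)}\le P_p(x\text{ is a prefix}\mid U>N)\le C\,(1+|x|)^2\bigl(1+K^\Omega(x)\bigr)^2\,2^{-K^\Omega(x)}.
\]
\end{theorem}

\begin{proof}
By Lemma \ref{sandwich}, $P_p(U>N)$ lies between $cT(N)$ and $CT(N)$. So it is enough to compare $P_p(x\text{ is a prefix and }U>N)$ with $T(N)$.

For the lower bound we use the finite-oracle approximation familiar from limit complexity (Bienvenu, Muchnik, Shen and Vereshchagin, 2010). Let $g(x,k)$ be the total weight of the programs of length at most $k$ that output $x$ within $k$ steps, with the expansion of $\omega_k$ as oracle. Then $g$ is computable, $\sum_xg(x,k)\le1$, and $\liminf_kg(x,k)\ge\m^\Omega(x)$.

Consider the environment that draws $k$ from $\m$, draws $x$ from $g(\cdot,k)$, and prints $H(x,k)$ if this is defined. For open $x$ and large $N$, universality gives
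\[
P_p(x\text{ is a prefix and }U>N)\ge c\sum_{k>N}\m(k)g(x,k)\ge\tfrac c2\,\m^\Omega(x)\,T(N).
\]

For the upper bound, put
\[
a_x(k)=\frac{1}{(|x|+1)(|x|+2)}\sum\{\xi^p(s):s\in S,\ s\text{ extends }x,\ u(s)+b=k\}.
\]
These functions are uniformly lower semicomputable, and $\sum_{x,k}a_x(k)\le1$. If $x$ is open and $N\ge b$, then
\begin{equation}\label{joint}
P_p(x\text{ is a prefix and }U>N)\le(|x|+1)(|x|+2)\sum_{k>N}a_x(k).
\end{equation}
Let $Q_{x,j}$ be given by Lemma \ref{cover} for $a_x$ and $j\in\mathbb Z$. The function
\[
\sigma\mapsto\sum_{x,j:\ \sigma\in Q_{x,j}}\frac{2^{j-|\sigma|}}{1+j^2}
\]
is lower semicomputable and summable, so it is at most $C\m(\sigma)$. Multiply by $2^{|\sigma|}$ and sum over the prefixes of $\Omega$. Since $\delta(\emptyset)<\infty$, we find that
\[
h(x)=\sum_{j:\ Q_{x,j}\text{ contains a prefix of }\Omega}\frac{2^j}{1+j^2}
\]
is summable over $x$. It is lower semicomputable from $\Omega$, so $h(x)\le C2^{-\kappa}$, where $\kappa=K^\Omega(x)$.

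Now suppose that $\sum_{k>N}a_x(k)>2^j(\Omega-\omega_N)$ for an integer $N$. Then $2^j/(1+j^2)\le C2^{-\kappa}$, and in particular $j$ is bounded above by a constant. Either $j\le-\kappa$ or $|j|\le\kappa+O(1)$. In both cases $2^j\le C(1+\kappa)^22^{-\kappa}$. Combining this with \eqref{tail} and \eqref{joint} finishes the proof.
\end{proof}

The environment in Lemma \ref{sandwich} tosses coins after reading the agent's actions. Our last theorem shows that this is essential. Let $\phi_0,\phi_1,\dots$ be a standard enumeration of the partial computable functions $Y^*\to X$. As an environment, $\phi_i$ prints $\phi_i(y_1^n)$ in cycle $n$ and stops if this is undefined.

\begin{theorem}\label{det}
Replace $\xi$ by a mixture of the $\phi_i$ with probabilities $\pi(i)$. Assume that $\pi(i)\le C\m(i)$ for all $i$, and that $\pi(i)\ge c\,\m(i)$ whenever $\phi_i$ is total. Then there are constants $c',C'>0$ such that every computable policy $p$ satisfies
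\[
c'\le\Vlo(p)\le\Vup(p)\le C'.
\]
\end{theorem}

\begin{proof}
From $k$ we can compute an index of a total environment that ignores the actions and begins by printing $H(\epsilon,k)$. By maximality, the indices obtained from $k>N$ have total probability at least $cT(N)$. This proves the lower bound.

Fix a computable $p$. Let $f(i)=u(s)^2$ if the interaction of $p$ with $\phi_i$ produces a prefix $s\in S$, and let $f(i)$ be undefined otherwise. Then $f$ is partial computable. Its domain $D$ omits the indices of the nowhere defined environment, so $D\ne\N$.

For integers $N\ge1$, let $D_N$ consist of the $i\le N$ for which $f(i)$ is computed within $N$ steps and is at most $N$. Put
\[
\alpha_N=\sum_{i\in D_N}\m_N(i),\qquad\alpha=\sum_{i\in D}\m(i).
\]
Then $\alpha_N\uparrow\alpha$, and
\[
P_p(u^2>N)\le C\sum_{i\in D\setminus D_N}\m(i)\le C(\alpha-\alpha_N),
\]
where $C$ does not depend on $p$.

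By (B2), there is a computable nondecreasing sequence of rationals $\gamma_N\uparrow\Omega-\alpha$. Then $\alpha_N+\gamma_N\uparrow\Omega$, so (B1) gives
\[
\alpha-\alpha_N\le\Omega-\alpha_N-\gamma_N=(1+o(1))(\Omega-\omega_N).
\]
The rate of convergence here depends on $p$, but the limiting constant does not. The upper bound follows from \eqref{tail}, \eqref{split} and $T(N)\ge c/\sqrt N$.
\end{proof}

\section{Discussion}

De Blanc (2007, 2009) proved that unbounded utility makes expected utility useless as a way of choosing under a universal prior. Theorem \ref{main} shows that the divergent expectations still determine a ranking, up to a logarithmic term, and identifies it. The agent prefers actions that reveal information about $\Omega$. The reason is that nearly all of the weight comes from environments that pay more than the cap, and an environment that knows something about the halting problem is better at producing large numbers. What the utility function was meant to reward survives only in a constant factor.

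This is an invariance theorem of a kind that fails for bounded utility. Leike and Hutter (2015) showed that a suitable universal prior makes AIXI adhere to any given computable policy, as long as the value of that policy stays above a threshold. In Corollary \ref{mug} no universal prior can do this. The agent wants to deviate even if the true environment would punish a deviation by withholding all future reward. This resembles Pascal's mugging (Bostrom, 2009), except that nobody has to make an offer. Wyeth and Hutter (2025) treat AIXI with general continuous utility functions, and study the existence and computability of optimal policies.

The closest mathematical work concerns the convergence of $\Omega$. The comparison \eqref{tail} is known (Bienvenu and Shen, 2012; Andreev, 2017). The qualitative fact that $T^A/T$ is bounded exactly when $A$ is low for $\Omega$ follows by relativizing the theorem of Ku\v cera and Slaman (2001); compare Downey, Hirschfeldt, Miller and Nies (2005). Lemmas \ref{lower} and \ref{upper} refine the arguments presented by Bienvenu and Shen, who remark that a quantitative connection with randomness deficiency should exist. The classical equivalence between large numbers and prefixes of $\Omega$ compares $T^A(N)$ with $\m^A(\Omega_1^n)$, where $2^{-n}\approx T(N)$. But it loses a factor polynomial in $n$, which is unbounded as $N$ grows. In Theorem \ref{main} the loss depends only on $\delta$, and Theorem \ref{sharp} determines the worst loss up to powers of $\log\delta$.

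De Blanc lists several ways out of his theorem, and our results bear on two of them. One is to bound the utility function. If this is done with a cap, then on any fixed finite menu of plans a sufficiently high cap reproduces the preferences in Corollary \ref{forced}. The required cap can be enormous, since $T$ tends to zero more slowly than any positive computable function that decreases to zero. The other is to shrink the hypothesis space. Theorem \ref{det} applies to priors on deterministic total environments, as in de Blanc's paper, when their weights are comparable to $\m$. Expected utility still diverges for these priors, but a computable policy can no longer gain an unbounded factor by reciting $\Omega$.

We assumed that utility is nonnegative. For a signed utility function, Theorem \ref{main} applies separately to the gains and to the losses, provided that each settles and stays unbounded along $z$. If only losses are unbounded, the agent tries to reveal as little about $\Omega$ as it can. If both are unbounded, the two contributions have the same order by Lemma \ref{sandwich}. Either can be made to prevail by giving enough weight to the corresponding environment from that lemma. So in this case the direction of the preference does depend on the prior.

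Two cases remain open. For a policy that reacts to its perceptions, our lower bound uses the information in one trace, while our upper bound uses the information in the whole policy. These may differ. We have also not treated utility functions that can be infinite, such as total undiscounted reward over an infinite life.

\end{document}
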